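\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand*{\E}{\mathrm{E}}
\newcommand*{\PP}{\mathrm{P}}

\begin{document}

\title{The cost of not knowing $\alpha$ when selling an $\alpha$-Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
An asset whose price follows an $\alpha$-Brownian bridge is best sold when the price first reaches a boundary that depends on $\alpha$. We study a seller who has to learn $\alpha$ from the path on which the sale takes place. If the running maximum likelihood estimator is inserted in the boundary, the fraction of the optimal expected gain that is lost is
\[
\frac{(\ln\alpha)^2}{2\alpha}\Big(\ln\alpha-4\ln\ln\alpha-\tfrac32-\ln\pi-2\gamma+o(1)\Big)\qquad\text{as }\alpha\to\infty,
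\]
where $\gamma$ is Euler's constant. We prove that no selling rule improves on this expansion, including its constant term, in the local minimax sense. Of two simple bias-corrections of the estimator, one leaves the expansion unchanged and the other makes it worse. As $\alpha\to0$, no fixed rule has a vanishing loss.
\\[1.5mm] {\bf Keywords:} $\alpha$-Brownian bridge, maximum likelihood, minimax regret, optimal stopping, Ornstein--Uhlenbeck process.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\alpha>0$, let $W$ be a standard Brownian motion and let $X$ solve
\[
dX_t=-\frac{\alpha X_t}{1-t}\,dt+dW_t,\qquad X_0=0,\qquad 0\le t<1.
\]
This is the $\alpha$-Brownian bridge. It tends to $0$ as $t\to1$, and we put $X_1=0$. We think of $X$ as the deviation of a price from the level at which it will be pinned at time $1$. A \emph{selling rule} is a possibly randomized stopping time $\tau\le1$ of $X$. A seller who knows $\alpha$ can obtain the expected gain $V(\alpha)=\sup_\tau\E_\alpha[X_\tau]$. Our subject is the \emph{regret}
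\[
R(\alpha,\tau)=1-\frac{\E_\alpha[X_\tau]}{V(\alpha)}
\]
of a seller who does not. There is one path and one sale, and the sale cannot be undone, so all learning must take place while the opportunities to sell go by.

The process goes back to \citet{brennan90} and \citet{mansuy04}. \citet{gt14} proposed it as a model for the pinning of stock prices at option strikes \citep{ave03}. They computed the bias of the maximum likelihood estimator (MLE) of $\alpha$, found it to be large, and corrected it. One of their reasons for estimating $\alpha$ was that the optimal selling rule depends on it. That rule was found by \citet{shepp69} and \citet{eks09} for $\alpha=1$ and by \citet{gorgens14} for general known $\alpha$. These papers leave open how much is lost when $\alpha$ is replaced by an estimate, which estimator should be used, and whether a rule of some quite different kind could do better.

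Bayesian stopping problems for the Brownian bridge have been studied by \citet{eks20} when the pinning point is unknown and by \citet{glover22} when the pinning time is unknown. The regret of stopping rules that learn has been studied for independent observations by \citet{martinsek84} and \citet{gz22}. For diffusions, \citet{cds23} obtained minimax rates for a threshold that is estimated nonparametrically from an exploration path. We know of no earlier result that gives the leading constant of the minimax regret for a diffusion that is learned and stopped on the same path.

We find this constant, and the next two terms, in the limit $\alpha\to\infty$. In Section~\ref{regret} we expand the regret of the rule that inserts the running MLE in the optimal boundary, and we give a matching local minimax lower bound over all selling rules. In Section~\ref{others} we consider bias-corrected estimators, rules that estimate $\alpha$ only once, and small values of $\alpha$. Section~\ref{discussion} discusses limitations and open problems. All proofs are collected in an appendix.

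\begin{remark}\label{ou}
Put $\theta=\alpha-1/2$, $u=-\ln(1-t)$ and $Y_u=X_t/\sqrt{1-t}$. Then
\begin{equation}\label{E:OU}
dY_u=-\theta Y_u\,du+d\widetilde W_u,\qquad Y_0=0,\qquad X_t=e^{-u/2}Y_u,
\end{equation}
where $\widetilde W$ is a Brownian motion. Our problem is therefore also the discounted stopping problem for the Ornstein--Uhlenbeck process \citep{taylor68}, started at its known mean $0$ but with unknown speed of mean reversion. By scaling, speed $k$ and discount rate $\beta$ correspond to $\alpha=1/2+k/(2\beta)$. The results for $\alpha\to\infty$ thus cover a fixed unknown speed and a discount rate that tends to zero.
\end{remark}

\section{The regret of the maximum likelihood rule}\label{regret}

We first recall the solution for known $\alpha>1/2$. For $r>0$ let
\begin{equation}\label{E:Psi}
\Psi_r(x)=\frac{r}{2^{r/2}\Gamma(1+r/2)}\int_0^\infty v^{r-1}e^{vx-v^2/2}\,dv,
\qquad
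\psi_\theta(y)=\Psi_{1/(2\theta)}\big(\sqrt{2\theta}\,y\big).
\end{equation}
The function $\psi_\theta$ is positive, increasing and strictly convex. It satisfies $\psi_\theta(0)=1$ and $\psi_\theta''-2\theta y\psi_\theta'=\psi_\theta$. Let $B(\alpha)$ be the unique positive root of $y\psi_\theta'(y)=\psi_\theta(y)$. Then $V(\alpha)=B(\alpha)/\psi_\theta(B(\alpha))$, and from any starting point it is optimal to sell as soon as $X_t\ge B(\alpha)\sqrt{1-t}$ \citep{taylor68,gorgens14}.

Write $L(t)=-\ln(1-t)$ and $I(t)=\int_0^tX_s^2(1-s)^{-2}ds$. The MLE based on the path up to time $t$ is
\[
\hat\alpha_t=\frac12+\frac{L(t)-X_t^2/(1-t)}{2I(t)},
\]
see \citet{gt14}. The \emph{maximum likelihood rule} is
\begin{equation}\label{E:rule}
\hat\tau=\inf\big\{t\in(0,1):X_t\ge B\big(\max(\hat\alpha_t,1)\big)\sqrt{1-t}\big\},\qquad\inf\emptyset=1.
\end{equation}
It has no training period and uses no information about the size of $\alpha$. The truncation at $1$ keeps the boundary defined and bounded.

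Our two main results are stated in terms of the function
\[
\rho(\alpha)=\frac{(\ln\alpha)^2}{2\alpha}\Big(\ln\alpha-4\ln\ln\alpha-\frac32-\ln\pi-2\gamma\Big),
\]
where $\gamma$ is Euler's constant.

\begin{prop}\label{prop1}
As $\alpha\to\infty$,
\[
R(\alpha,\hat\tau)=\rho(\alpha)+o\Big(\frac{(\ln\alpha)^2}{\alpha}\Big).
\]
\end{prop}

The next result shows that this cannot be improved uniformly, even by a seller who is told the value of $\alpha$ to within one per cent, or any other fixed percentage.

\begin{prop}\label{prop2}
For every $\varepsilon\in(0,1)$,
\[
\lim_{\alpha_0\to\infty}\ \frac{\alpha_0}{(\ln\alpha_0)^2}\ \inf_\tau\ \sup_{|\alpha/\alpha_0-1|\le\varepsilon}\big[R(\alpha,\tau)-\rho(\alpha)\big]=0,
\]
where the infimum is taken over all selling rules.
\end{prop}

Both proofs are in the appendix. The following informal calculation explains why the MLE is the right estimator to insert. Put $z=\theta B(\alpha)^2$, which is close to $\ln\alpha$. Suppose that the seller uses the level $y$ instead of $B(\alpha)$, where $\theta y^2=z+\delta$. This level is reached about $e^{-\delta}$ times as often as the optimal one, and the advantage of selling there over waiting is about $1+\delta$ times as large. Its efficiency is therefore $(1+\delta)e^{-\delta}$. Overestimation of $\alpha$ makes $\delta$ negative and is punished much harder than underestimation.

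At time $t$ the estimation error makes $\delta$ roughly normal with variance $2q$, where $q=z^2/(\theta L(t))$. The mean efficiency is largest when $\delta$ has mean $2q$, and it then equals $e^{-q}$. So $\alpha$ should be underestimated by $2z/L(t)$, which is about $\ln\alpha$ times the bias of the MLE. No such correction appears in \eqref{E:rule}. However, the rise of the price to the boundary is itself evidence of a weak pull towards $0$, and to first order it lowers the running MLE by just this amount.

\section{Performance of other selling rules}\label{others}

\subsection{Bias-corrected estimators}

For constants $b,d\ge0$ let
\[
\tilde\alpha_t=\hat\alpha_t-\frac{b}{L(t)}-d\,\frac{X_t^2}{2(1-t)I(t)},
\]
and let $\tau_{b,d}$ be the rule \eqref{E:rule} with $\tilde\alpha_t$ in place of $\hat\alpha_t$. By Proposition~2 of \citet{gt14} and its proof, the bias of $\tilde\alpha_t$ tends to $(2-b-d/2)/L(t)$ as $\alpha\to\infty$. The choices $(b,d)=(2,0)$ and $(b,d)=(0,4)$ thus both remove the limiting bias.

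\begin{prop}\label{prop3}
For fixed $b,d\ge0$, as $\alpha\to\infty$,
\[
R(\alpha,\tau_{b,d})=\rho(\alpha)+\frac{(\ln\alpha)^2}{2\alpha}\big(d-\ln(1+d)+o(1)\big).
\]
\end{prop}

The first correction makes no difference at this order. The second raises the constant term by $4-\ln5\approx2.39$. The third term of the expansion is therefore needed to tell these estimators apart, and it does not rank them by their bias.

\subsection{Estimating $\alpha$ only once}

It is natural to observe the path up to a fixed time $T\in[0,1)$, estimate $\alpha$, and then act as if the estimate were correct. We call
\[
\tau=\inf\{t\ge T:X_t\ge \hat B\sqrt{1-t}\}
\]
a \emph{two-stage rule} if $T$ is deterministic and $\hat B$ is a real-valued function of the path up to time $T$. The minimax regret of such rules is at least of roughly the square root of the optimal order, however $T$ and the estimator are chosen.

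\begin{prop}\label{prop4}
For every $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all large $\alpha_0$ and all two-stage rules $\tau$,
\[
\sup_{|\alpha/\alpha_0-1|\le\varepsilon}R(\alpha,\tau)\ge c\sqrt{\frac{\ln\alpha_0}{\alpha_0}}.
\]
\end{prop}

\subsection{Small values of $\alpha$}

The maximum likelihood rule secures a fixed fraction of $V(\alpha)$ on the whole parameter space. When the pinning is weak, however, no rule can make the regret vanish.

\begin{prop}\label{prop5}
We have $\sup_{\alpha>0}R(\alpha,\hat\tau)<1$. Every selling rule $\tau$ satisfies $\liminf_{\alpha\downarrow0}R(\alpha,\tau)>0$.
\end{prop}

\section{Discussion}\label{discussion}

For large $\alpha$, ignorance of $\alpha$ costs a fraction of the expected gain that is asymptotic to $(\ln\alpha)^3/(2\alpha)$. The uncorrected MLE attains the minimax bound to three terms, provided that it is updated up to the moment of the sale. \citet{gt14} suggested estimating $\alpha$ under a loss that weighs overestimation more heavily. The selling problem leads to a loss of this kind, but the running MLE needs no further adjustment for it.

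The expansion is in terms of $\ln\alpha$ and converges slowly. The bracket in $\rho(\alpha)$ is still negative when $\ln\alpha=14$, so $\rho$ should not be used as a numerical approximation for moderate $\alpha$. For such $\alpha$ we have proved only the qualitative bound in Proposition~\ref{prop5}. The value of $\inf_\tau\sup_{\alpha>0}R(\alpha,\tau)$ remains unknown.

The proofs rest mainly on a quadratic log-likelihood and on the fact that the optimal boundary is reached rarely. We expect a similar theory for other ergodic diffusions whose drift is linear in the parameters, including the Ornstein--Uhlenbeck process with unknown mean. We have not proved this.

\section*{Appendix}

We work with the process $Y$ in \eqref{E:OU} and index everything by $\theta=\alpha-1/2$, writing $B_\theta$, $V_\theta$, $\PP_\theta$ and $R_\theta(\tau)$. Stopping times are measured on the $u$-scale, so the gain is $e^{-\tau/2}Y_\tau$. With $I_u=\int_0^uY_v^2dv$, the MLE is $\hat\theta_u=(u-Y_u^2)/(2I_u)$. For real $\theta,\theta'$ and a stopping time $\sigma$, Girsanov's theorem gives
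\begin{equation}\label{E:LR}
\frac{d\PP_{\theta'}}{d\PP_\theta}=\exp\Big\{\frac{I_\sigma}{2}\big[(\theta-\hat\theta_\sigma)^2-(\theta'-\hat\theta_\sigma)^2\big]\Big\}
\quad\text{on }\mathcal F_\sigma\cap\{0<\sigma<\infty\}.
\end{equation}
Define
\begin{gather*}
\chi_\theta(y)=\psi_\theta(y)-1,\qquad \ell_\theta(y)=\psi_\theta(y)-y/V_\theta,\qquad z=\theta B_\theta^2,\\
\chi^*=\chi_\theta(B_\theta),\qquad \lambda=\frac12\Big(1+\frac1{\chi^*}\Big),\qquad
\kappa=\frac{(\theta\,\partial_\theta B_\theta)^2\,\psi_\theta''(B_\theta)}{\chi^*}.
\end{gather*}
The function $\ell_\theta$ is convex and non-negative, and it vanishes at $B_\theta$. Let $T_y$ be the first time that $Y$ reaches $y$. The process $e^{-u/2}\psi_\theta(Y_u)$ stopped at $T_y$ is a bounded martingale for $y>0$. Hence
\begin{equation}\label{E:BL}
R_\theta(\tau)=\E_\theta\big[e^{-\tau/2}\ell_\theta(Y_\tau)\big]\qquad\text{if }\tau\le T_y\text{ for some }y>0.
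\end{equation}
This use of the martingale follows \citet{bl97}. Changing the parameter at a stopping time by means of \eqref{E:LR} is a standard device in sequential analysis \citep{siegmund85}.

Limits are taken as $\theta\to\infty$. The letters $c$ and $C$ denote positive constants that may depend on $b$, $d$ and $\varepsilon$ only. A quantity is \emph{negligible} if it is $O(\theta^{-k})$ for every $k$.

\begin{lemma}\label{L:psi}
Write $w=\theta y^2$ for $y>0$.
\begin{enumerate}
\item[(i)] Uniformly for $1\le w\le\sqrt\theta$,
\[
\ln\chi_\theta(y)=w-\tfrac12\ln w-\ln\theta+\ln(\sqrt\pi/2)+O(1/w).
\]
The remainder keeps its order when $\theta\partial_\theta$ and $y\partial_y$ are applied any fixed number of times.
\item[(ii)] We have
\begin{gather*}
z+\tfrac12\ln(\pi z)=\ln\theta+O(1/z),\qquad \theta\,\partial_\theta z=1+O(1/z),\qquad 1/\chi^*=2z-2+O(1/z),\\
\theta\,\partial_\theta\lambda=O(1),\qquad \kappa=z^2-\tfrac52z+O(1),\qquad
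\theta^2V_\theta\,\partial_\theta^2(1/V_\theta)=-\tfrac14+O(1/z).
\end{gather*}
In particular, $B_\theta$ eventually decreases to $0$.
\item[(iii)] For $|\mu|,|n|\le1/10$,
\begin{align*}
\chi_{\theta(1+\mu)}\big(B_{\theta(1+n)}\big)&=\chi^*\exp\big\{z(\mu-n)+O(|\mu|+|n|+z\mu^2+zn^2)\big\},\\
\ell_\theta\big(B_{\theta(1+n)}\big)&=\chi^*\kappa\,n^2e^{O(|n|+zn^2)}\int_0^1(1-v)e^{-vzn}dv.
\end{align*}
\item[(iv)] For all real $h$, $\ell_\theta(B_\theta(1+h))\ge c\min(zh^2,|h|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=\sqrt{2w}$ and $r=1/(2\theta)$. Then $\chi_\theta(y)$ is given by \eqref{E:Psi} with $e^{vx}-1$ in place of $e^{vx}$. The part of this integral over $v<x/2$, and the contribution of the term $-1$ over $v>x/2$, are bounded by $e^{3x^2/8}$ times a power of $x$. So are their derivatives in $x$ and in $r\in[0,1]$. What remains is
\[
x^{r-1}e^{x^2/2}\int_{-x/2}^\infty(1+h/x)^{r-1}e^{-h^2/2}dh.
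\]
By Taylor's formula the last integral is $\sqrt{2\pi}+O(x^{-2})$, and the remainder keeps its order under $x\partial_x$ and $\partial_r$. Since $r(1+\ln x)=O(1/w)$, this proves (i).

The equation for $B_\theta$ reads $y\partial_y\ln\chi_\theta-1=1/\chi_\theta$. By (i) its left-hand side is $2w-2+O(1/w)$, and its unique root satisfies $w\sim\ln\theta$. This gives the formulas for $z$ and $\chi^*$. Implicit differentiation gives $\theta\partial_\theta z=1+O(1/z)$ and shows that the first two derivatives of $z$ and $1/\chi^*$ with respect to $\ln\theta$ are bounded. The statements about $\lambda$ and $1/V_\theta=(1+\chi^*)\sqrt{\theta/z}$ follow. Moreover,
\[
\frac{\theta\,\partial_\theta B_\theta}{B_\theta}=-\frac12+\frac1{2z}+O(z^{-2}),\qquad
B_\theta^2\psi_\theta''(B_\theta)=(2z+B_\theta^2)(1+\chi^*)=2z+1+O(1/z),
\]
where the second formula uses the differential equation for $\psi_\theta$. Multiplying these out gives the formula for $\kappa$.

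The first formula in (iii) follows from (i), because
\[
\theta(1+\mu)B_{\theta(1+n)}^2=(z+O(|n|))\frac{1+\mu}{1+n}.
\]
By (i) we also have $y\partial_y\ln\psi_\theta''(y)=2w+O(1)$ for $B_\theta/2\le y\le2B_\theta$. Insert this in
\[
\ell_\theta(y)=(y-B_\theta)^2\int_0^1(1-v)\,\psi_\theta''\big(B_\theta+v(y-B_\theta)\big)\,dv.
\]
We obtain the second formula in (iii), and also (iv) for $|h|\le1/z$. Convexity extends (iv) to all $h$.
\end{proof}

\begin{lemma}\label{L:conc}
If $y>0$ and $w=\theta y^2\ge1$, then
\begin{equation}\label{E:max}
\PP_\theta(T_y\le u)\le C(1+\theta u)\sqrt w\,e^{-w}.
\end{equation}
Outside an event of negligible probability we have $\theta Y_u^2\le z^{1.1}$ for all $u\le\theta^2$, and
\begin{equation}\label{E:conc}
\Big|\frac{\hat\theta_u}{\theta}-1\Big|+\Big|\frac{2\theta I_u}{u}-1\Big|\le\frac{z^{3/5}}{\sqrt{\theta u}}
\qquad\text{for all }u\in[z^{3/2}/\theta,\ \theta^2].
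\end{equation}
\end{lemma}

\begin{proof}
For $0<r\le1$ the process $e^{-r\theta v}\Psi_r(\sqrt{2\theta}\,Y_v)$ is a positive local martingale. Restricting the integral in \eqref{E:Psi} to $[x,x+1]$ gives $\Psi_r(x)\ge cr\,e^{x^2/2}/x$ for $x\ge1$. The choice $r=1/(1+\theta u)$ yields \eqref{E:max}. The bound on $\theta Y_u^2$ follows by symmetry.

By It\^o's formula, the martingale $M_u=-\theta\int_0^uY\,d\widetilde W$ and its quadratic variation $J_u=\theta^2I_u$ satisfy
\[
M_u=\theta u/2-J_u-\theta Y_u^2/2,\qquad \hat\theta_u/\theta-1=M_u/J_u.
\]
Now $M$ is a Brownian motion run with the clock $J$. The reflection principle on $O(z)$ dyadic intervals shows that $|M_u|\le z^{0.55}\sqrt{1+J_u}$ as long as $J_u\le\theta^4$, except with negligible probability. The bound on $\theta Y^2$ ensures that $J_u\le\theta^4$ for $u\le\theta^2$. Hence $M_u$ and $J_u-\theta u/2$ are both $O(z^{0.55}\sqrt{\theta u})$ in the range of \eqref{E:conc}, which proves it.
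\end{proof}

Fix $0<\varepsilon\le1/100$ and put $H(\theta_0)=[(1-\varepsilon)\theta_0,(1+\varepsilon)\theta_0]$. Let $\underline B$ and $\overline B$ be the smallest and largest values of $B_\theta$ on $H(\theta_0)$. We call a rule \emph{confined} if $\tau\le T_{\overline B}$ and $Y_\tau\ge\underline B$ whenever $\tau<\infty$. For a confined rule and $\theta\in H(\theta_0)$, Lemma~\ref{L:psi} gives
\begin{equation}\label{E:crude}
0.97z\le\theta Y_\tau^2\le1.03z,\qquad 0<\chi_\theta(Y_\tau)\le\theta^{0.03}.
\end{equation}
Events of negligible probability can therefore be dropped from the expectations below. Because of the discount factor, so can the event $\{\tau>\theta\}$.

\begin{lemma}\label{L:time}
Uniformly in $u\ge0$,
\begin{equation}\label{E:small}
\E_\theta\big[|\chi_\theta(Y_u)|;\,Y_u\le2B_\theta\big]=O(\sqrt z/\theta).
\end{equation}
Let $\tau$ be confined, let $\theta\in H(\theta_0)$ and put $G_\theta(u)=e^{-u/2}\PP_\theta(\tau>u)$. Then
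\begin{equation}\label{E:cap}
\E_\theta\big[e^{-\tau/2}\chi_\theta(Y_\tau);\,\tau\le u\big]=\frac12\int_0^uG_\theta(v)\,dv+O(\sqrt z/\theta).
\end{equation}
If in addition
\begin{equation}\label{E:hyp}
\E_\theta\big[e^{-\tau/2}|\chi_\theta(Y_\tau)-\chi^*|\big]\le\theta^{-1/5},
\end{equation}
then $G_\theta(u)=e^{-\lambda u}+O(\theta^{-1/6})$. These estimates are uniform in $u$ and $\tau$.
\end{lemma}

\begin{proof}
Put $x=\sqrt{2\theta}\,y$. By \eqref{E:Psi}, $|\chi_\theta(y)|\le C|x|/\theta$ for $x\le\sqrt2$. By Lemma~\ref{L:psi}(i), $\chi_\theta(y)\le Ce^{x^2/2}/\theta$ for $\sqrt2\le x\le\sqrt{8z}$. The variable $\sqrt{2\theta}\,Y_u$ is centered normal with variance below $1$, so its density on $[1,\infty)$ is at most the standard normal density. This proves \eqref{E:small}.

The process
\begin{equation}\label{E:mart}
e^{-u/2}\chi_\theta(Y_u)-\frac12\int_0^ue^{-v/2}dv=e^{-u/2}\psi_\theta(Y_u)-1
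\end{equation}
stopped at $\tau$ is a bounded martingale. Together with \eqref{E:small} this gives \eqref{E:cap}.

Finally, $\E_\theta[e^{-\tau/2};\tau\le u]=1-G_\theta(u)-\frac12\int_0^uG_\theta$. Under \eqref{E:hyp}, equation \eqref{E:cap} thus becomes
\[
G_\theta(u)=1-\lambda\int_0^uG_\theta(v)\,dv+\omega(u),\qquad \sup|\omega|=O(z\theta^{-1/5}).
\]
Its solution is $G_\theta(u)=e^{-\lambda u}+\omega(u)-\lambda\int_0^ue^{-\lambda(u-v)}\omega(v)\,dv$.
\end{proof}

The next lemma shows that the MLE very seldom triggers a sale while it is still inaccurate. Put
\[
i_1=\big\lfloor z(\ln z)^{-3/4}\big\rfloor,\qquad u_1=i_1^2/\theta.
\]

\begin{lemma}\label{L:early}
Let $F$ be the event that $Y_u\ge B_{\max(\hat\theta_u,(1-\varepsilon)\theta)}$ for some $u\in(0,u_1]$. Then $\PP_\theta(F)=o(1/\theta)$.
\end{lemma}

\begin{proof}
Fix $u_*>0$ and let $\sigma$ be the first time $u\ge u_*$ at which the inequality holds. It suffices to bound $\PP_\theta(\sigma\le u_1)$ uniformly in $u_*$. If $\hat\theta_\sigma\le(1-\varepsilon)\theta$, then $\theta Y_\sigma^2\ge(1+\varepsilon)z$. By \eqref{E:max} this case has probability $o(1/\theta)$.

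Cover the remaining values of $\hat\theta_\sigma$ by cells $[a,a(1+\mu)]$. For each cell put $y=B_{a(1+\mu)}$ and $\theta'=a(1+\mu)^2$. If $\hat\theta_\sigma$ lies in the cell, then $T_y\le\sigma$. Also, $\theta'y^2$ is $1+\mu$ times the value of $z$ at $a(1+\mu)$. We change the measure to $\PP_{\theta'}$ by \eqref{E:LR} and then apply \eqref{E:max}.

For $a\ge2\theta$ take $\mu=1/5$. On the cell, $|\theta'-\hat\theta_\sigma|\le0.44\,\hat\theta_\sigma\le|\theta-\hat\theta_\sigma|$, so $d\PP_\theta/d\PP_{\theta'}\le1$. The cell contributes at most $Cau_1a^{-1.1}$. The sum over these cells is $O(u_1\theta^{-0.1})=o(1/\theta)$.

For $(1-\varepsilon)\theta\le a<2\theta$ take $\mu=z/(18i_1^2)$. There are $O(z)$ such cells. On each of them $|\theta'-\hat\theta_\sigma|\le3\mu\hat\theta_\sigma$ and $\hat\theta_\sigma^2I_\sigma\le\hat\theta_\sigma\sigma/2\le2i_1^2$. Hence $d\PP_\theta/d\PP_{\theta'}\le\exp(9\mu^2i_1^2)$. Since $\theta'y^2=(1+\mu)z+O(1)$, the cell contributes at most
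\[
Ci_1^2\sqrt z\,\exp\big(-z-\mu z+9\mu^2i_1^2\big)\le\frac{Cz^3}{\theta}\exp\Big(-\frac{(\ln z)^{3/2}}{36}\Big).
\]
The sum is again $o(1/\theta)$.
\end{proof}

Both the upper and the lower bound lead to the following integral.

\begin{lemma}\label{L:int}
Let $f_d(q)=1-(1+dq)e^{-(1+d)q}$. If $a\sim z^2/\theta$ and $\kappa'=\kappa+o(z)$, then
\[
\frac{\kappa'}{2\theta a}\int_0^\infty f_d(a/u)\,e^{-\lambda u}du
=\rho(\alpha)+\frac{(\ln\alpha)^2}{2\alpha}\big(d-\ln(1+d)+o(1)\big).
\]
\end{lemma}

\begin{proof}
We have $a\lambda\sim z^3/\theta\to0$. The expansion of the Bessel function $K_1$ at $0$ gives
\[
\frac1a\int_0^\infty f_0(a/u)e^{-\lambda u}du=\frac{1-2\sqrt{a\lambda}\,K_1(2\sqrt{a\lambda})}{a\lambda}
=\ln\frac{\theta}{z^3}+1-2\gamma+o(1).
\]
Next, $f_d(q)-f_0(q)=q^2\int_0^dve^{-(1+v)q}dv\ge0$. Substituting $q=a/u$, we see that replacing $f_0$ by $f_d$ adds a term that tends to $\int_0^dv(1+v)^{-1}dv=d-\ln(1+d)$. With $\Lambda=\ln\alpha$, Lemma~\ref{L:psi}(ii) gives
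\[
\ln\frac\theta{z^3}=\Lambda-3\ln\Lambda+o(1),\qquad
\kappa'=\Lambda^2-\Lambda\big(\ln\Lambda+\ln\pi+\tfrac52+o(1)\big).
\]
Multiplying out proves the lemma.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop1} and \ref{prop3}]
Proposition~\ref{prop1} is the case $b=d=0$ of Proposition~\ref{prop3}. On the $u$-scale the estimator is
\[
\tilde\theta_u=\hat\theta_u-\frac bu-d\,\frac{Y_u^2}{2I_u}\le\hat\theta_u.
\]

\emph{Step 1: reduction to a confined rule.} Take $\varepsilon=1/100$ and let $\Pi$ be the projection onto $H(\theta)$. Let $\tau$ be the first time that $Y_u\ge B_{\Pi\tilde\theta_u}$. This rule is confined, and $Y_\tau=B_{\Pi\tilde\theta_\tau}$ by continuity.

Outside the event $F$, none of the rules $\tau$, $\tau_{b,d}$ and $\tau_{b,d}\wedge T_{\overline B}$ stops by time $u_1$. By Lemma~\ref{L:conc}, $\tilde\theta_u\in H(\theta)$ for all $u\in[u_1,\theta]$, except with negligible probability. The three rules therefore agree up to time $\theta$ with probability $1-o(1/\theta)$. Their gains are non-negative, and the gains of the first and the third are at most $2V_\theta$. Since it is optimal to sell at the level $\overline B$, we obtain
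\[
R_\theta(\tau)-o(1/\theta)\le R_\theta(\tau_{b,d}\wedge T_{\overline B})\le R_\theta(\tau_{b,d})\le R_\theta(\tau)+o(1/\theta).
\]
It remains to evaluate \eqref{E:BL} for $\tau$. Since $\ell_\theta(Y_\tau)\le1+\chi_\theta(Y_\tau)$, Lemma~\ref{L:early} and \eqref{E:cap} show that $\{\tau\le u_1\}$ contributes at most $u_1/2+O(\sqrt z/\theta)=o(z^2/\theta)$.

\emph{Step 2: the time of the sale.} We verify \eqref{E:hyp} for the same rule $\tau$ at every $\theta'$ with $|\theta'/\theta-1|\le\varepsilon/2$. By \eqref{E:max} and \eqref{E:crude}, the event $\{\tau\le\theta^{-1/2}\}$ contributes $O(\theta^{-0.4})$. On $\{\theta^{-1/2}<\tau\le\theta\}$ we have $\tilde\theta_\tau/\theta'-1=O(z\theta^{-1/4})$, except with negligible $\PP_{\theta'}$-probability. By Lemma~\ref{L:psi}(iii) this event contributes $O(z\theta^{-1/4})$. So Lemma~\ref{L:time} applies at $\theta'$. Using $\theta\partial_\theta\lambda=O(1)$, we get
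\begin{equation}\label{E:G}
G_{\theta'}(u)=e^{-\lambda u}+O\big(\theta^{-1/6}+|\theta'/\theta-1|\big),
\end{equation}
where $\lambda$ is evaluated at $\theta$.

\emph{Step 3: the estimate at the time of the sale.} For an integer $i$ with $i_1\le i\le\theta$, let $A_i$ be the event that
\[
i^2<\theta\tau\le(i+1)^2\qquad\text{and}\qquad
\Big|\frac{\hat\theta_\tau}\theta-1\Big|+\Big|\frac{2\theta I_\tau}\tau-1\Big|\le\frac{2z^{3/5}}i.
\]
Put
\[
j=\frac{i^2}2,\quad m=\frac z{\sqrt j},\quad q=\frac{m^2}2,\quad
\Delta=\frac{2i+1}{2\theta},\quad g=e^{-\lambda i^2/\theta},\quad \eta=\frac{z^{2/3}}i+\theta^{-1/6}.
\]
Uniformly in $i$ we have $\eta\to0$ and $m=O((\ln z)^{3/4})$, so that $e^{Cm}=z^{o(1)}$. All estimates below are uniform in $i$. Let $n=\tilde\theta_\tau/\theta-1$ and $\zeta=\sqrt j\,n$, and write
\[
\nu[\,\cdot\,]=\frac{\chi^*}{\Delta}\,\E_\theta\big[e^{-\tau/2}(\,\cdot\,);\,A_i\big].
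\]
We find the moment generating function of $\zeta$ under $\nu$ by applying \eqref{E:cap} at parameters close to $\theta$.

On $A_i$ we have $n=O(z^{3/5}/i)$, so $Y_\tau=B_{\theta(1+n)}$. Both $\theta^2I_\tau/j$ and $\theta Y_\tau^2/z$ equal $1+O(z^{3/5}/i)$ there. Consequently
\[
\sqrt j\,(\hat\theta_\tau/\theta-1)=\zeta+md/2+O(\eta).
\]
Let $-m-3\le p\le3$, $\beta=p+m$ and $\theta'=\theta(1+\beta/\sqrt j)$. By \eqref{E:LR} and Lemma~\ref{L:psi}(iii), on $A_i$,
\begin{align*}
\ln\frac{d\PP_{\theta'}}{d\PP_\theta}&=\beta\Big(\zeta+\frac{md}2\Big)-\frac{\beta^2}2+O\big(\eta(1+|\zeta|)\big),\\
\ln\frac{\chi_{\theta'}(Y_\tau)}{\chi^*}&=m(\beta-\zeta)+O\big(\eta(1+|\zeta|)\big).
\end{align*}
In the second line we used $zn^2=m|\zeta||n|$. The main terms add up to $p\zeta-\ln N(p)$, where
\[
N(p)=\exp\Big\{\frac{p^2}2-\frac{pmd}2-(1+d)q\Big\}.
\]
On the other hand, \eqref{E:cap}, \eqref{E:G} and Lemma~\ref{L:conc}, all used at $\theta'$, give
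\[
\E_{\theta'}\big[e^{-\tau/2}\chi_{\theta'}(Y_\tau);\,A_i\big]=\Delta\,(g+O(\eta)).
\]
Therefore
\begin{equation}\label{E:mgf}
\nu\big[e^{p\zeta+O(\eta(1+|\zeta|))}\big]=(g+O(\eta))\,N(p),\qquad -m-3\le p\le3.
\end{equation}

We have $N\le N(-m)=1$ on $[-m,0]$. Hence $N$ and its first four derivatives are at most $z^{o(1)}$ in absolute value on $[-m-3,3]$. Let $-m-1\le p\le1$. Applying \eqref{E:mgf} at $p\pm2$ gives
\begin{equation}\label{E:tail}
\nu\big[e^{p\zeta+|\zeta|}\big]\le z^{o(1)}.
\end{equation}
Since $e^{O(\eta(1+|\zeta|))}=1+O(\eta e^{|\zeta|/2})$, it follows that $\nu[e^{p\zeta}]=gN(p)+O(\eta z^{o(1)})$. Now take second differences in $p$ with step $h=\eta^{1/4}$, and use \eqref{E:tail} together with
\[
\big|h^{-2}(e^{h\zeta}-2+e^{-h\zeta})-\zeta^2\big|\le Ch^2e^{|\zeta|}.
\]
The result is
\begin{equation}\label{E:second}
\nu\big[\zeta^2e^{p\zeta}\big]=gN''(p)+O\big(\eta^{1/2}z^{o(1)}\big),\qquad -m\le p\le0.
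\end{equation}

\emph{Step 4: summation.} By Lemma~\ref{L:psi}(iii), on $A_i$,
\[
\ell_\theta(Y_\tau)=\frac{\chi^*\kappa}{z^2}\,e^{O(\eta(1+|\zeta|))}\,m^2\int_0^1(1-v)\,\zeta^2e^{-vm\zeta}dv.
\]
Moreover,
\[
m^2\int_0^1(1-v)N''(-vm)\,dv=N(-m)-N(0)+mN'(0)=f_d(q).
\]
Thus \eqref{E:tail} and \eqref{E:second} yield
\[
\E_\theta\big[e^{-\tau/2}\ell_\theta(Y_\tau);\,A_i\big]
=\frac{\kappa\Delta}{z^2}\Big(gf_d(q)+O\big(q\eta^{1/2}z^{o(1)}\big)\Big).
\]
The interval $i^2\le\theta u\le(i+1)^2$ has length $2\Delta$, and on it $e^{-\lambda u}f_d(z^2/(\theta u))=gf_d(q)+O(q/i)$. The sum of all the errors is at most
\[
\frac{z^{2+o(1)}}\theta\sum_{i_1\le i\le\theta}\frac1i\Big(\frac{z^{1/3}}{\sqrt i}+\theta^{-1/12}\Big)
\le\frac{z^{11/6+o(1)}}\theta.
\]
By Lemma~\ref{L:conc} the events $A_i$ cover $\{u_1<\tau\le\theta\}$ up to negligible probability. Since $0\le f_d\le1$ and $u_1=o(z^2/\theta)$, we conclude that
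\[
R_\theta(\tau)=\frac\kappa{2z^2}\int_0^\infty f_d\Big(\frac{z^2}{\theta u}\Big)e^{-\lambda u}du+o(z^2/\theta).
\]
Lemma~\ref{L:int} with $a=z^2/\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
By Proposition~\ref{prop1} the upper limit is at most $0$. For the lower limit we may assume that $\varepsilon\le1/100$. Put $\theta_0=\alpha_0-1/2$ and $H=H(\theta_0)$, and let $z_0$ be the value of $z$ at $\theta_0$. Given a rule $\tau$, we must find $\theta\in H$ with $R_\theta(\tau)\ge\rho(\theta+1/2)-o(z^2/\theta)$. All error terms below are uniform in $\tau$.

\emph{Step 1: reductions.} Replace $\tau$ by $\tau\wedge T_{\overline B}$, and then postpone the sale until $Y\ge\underline B$. Neither change increases the regret at any $\theta\in H$. For the first change this holds because selling is optimal above $B_\theta$. For the second it holds because $y/\psi_\theta(y)$ is negative for $y<0$ and increasing on $[0,B_\theta]$. So we may assume that $\tau$ is confined.

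We may also assume that $R_\theta(\tau)\le\theta^{-1/2}$ on $H$, since otherwise there is nothing to prove. For $\underline B\le y\le\overline B$, Lemma~\ref{L:psi}(iv) gives
\[
|\chi_\theta(y)-\chi^*|=\big|\ell_\theta(y)+(y-B_\theta)/V_\theta\big|\le\ell_\theta(y)+C\sqrt{\ell_\theta(y)}.
\]
By \eqref{E:BL} and the Cauchy--Schwarz inequality, \eqref{E:hyp} holds on $H$.

\emph{Step 2: a prior.} Let the parameter $\Theta$ be normal with mean $\theta_0$ and variance $\theta_0^2z_0^{-3/2}$. By \eqref{E:LR}, on $\{\tau<\infty\}$ its posterior distribution at time $\tau$ is normal with variance $(I_\tau+z_0^{3/2}/\theta_0^2)^{-1}$. Denote the posterior mean by $\bar\theta$ and the posterior standard deviation by $\sigma\bar\theta$. Let $A$ be the event that
\[
\tau<\infty,\qquad|\bar\theta/\theta_0-1|\le\varepsilon/2,\qquad|\Theta/\bar\theta-1|\le z_0^{3/5}\sigma.
\]
Normal tail bounds for the prior and the posterior show that $\{\tau<\infty\}\setminus A$ has negligible probability. On $A$ we have $\sigma\le2z_0^{-3/4}$ and $\Theta\in H$. Write $\langle\,\cdot\,\rangle$ for the conditional expectation given $\mathcal F_\tau$ and $A$. Under it, $h=\Theta/\bar\theta-1$ is a centered normal variable with variance $\sigma^2$, conditioned on $|h|\le z_0^{3/5}\sigma$.

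\emph{Step 3: a posterior inequality.} A seller who knows $\theta$ can attain equality in $y/V_\theta-1\le\chi_\theta(y)$. We show that posterior uncertainty forces a gap, whatever the selling level $y=Y_\tau$. In this step $z$, $V$, $\chi$ and $\ell$ are evaluated at $\bar\theta$ and $y$, and $w=\bar\theta y^2$. We claim that, up to a negligible additive term,
\begin{equation}\label{E:post}
\Big\langle\frac y{V_\Theta}-1\Big\rangle\le e^{-Q}\langle\chi_\Theta(y)\rangle,
\qquad Q=\frac{\sigma^2}2\Big(z^2-\frac52z-o(z)-Cz^2\sigma^2\Big).
\end{equation}

By Lemma~\ref{L:psi}(i),
\[
\ln\chi_\Theta(y)\ge\ln\chi+\big(w-\tfrac32+O(1/z)\big)h-Ch^2.
\]
Integrate the exponential of this bound against the normal density. The tilted density is centered $O(z\sigma)=O(z^{1/4})$ standard deviations from $0$, so the conditioning has a negligible relative effect. Apart from this effect,
\begin{equation}\label{E:post1}
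\langle\chi_\Theta(y)\rangle\ge\chi\exp\Big\{\frac{\sigma^2}2\big(w^2-3w-C-Cz^2\sigma^2\big)\Big\}.
\end{equation}
Since $\langle h\rangle=0$, Taylor's formula and Lemma~\ref{L:psi}(ii) give
\begin{equation}\label{E:post2}
\Big\langle\frac y{V_\Theta}-1\Big\rangle=\frac yV-1-\frac{\sigma^2}8\,\frac yV\,(1+o(1)).
\end{equation}
If $y\le V$, this is negative and \eqref{E:post} is trivial.

If $y>V$, then $\delta=w-z\ge z(1+\chi^*)^{-2}-z\ge-2$. Put $\delta_1=\min(|\delta|,1)$. We have $\chi-\ell=y/V-1\le C(1+|\delta|)/z$, and $\ell\ge c\min(\delta^2,|\delta|)/z$ by Lemma~\ref{L:psi}(iv). Together with Lemma~\ref{L:psi}(i) and (ii), this gives
\[
\frac yV-1\le\chi\,(1-c\delta_1^2),\qquad
\frac y{V\chi}\ge2z-C-Cz\delta_1,\qquad
w^2-3w\ge z^2-3z-Cz\delta_1.
\]
Using $1-x\le e^{-x}$, we see that the ratio of \eqref{E:post2} to the right-hand side of \eqref{E:post1} is at most
\[
\exp\Big\{-c\delta_1^2+Cz\sigma^2\delta_1-\frac{\sigma^2}2\Big(z^2-\frac52z-o(z)-Cz^2\sigma^2\Big)\Big\}.
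\]
Since $-c\delta_1^2+Cz\sigma^2\delta_1$ is at most a constant times $z^2\sigma^4$, this proves \eqref{E:post}.

\emph{Step 4: conclusion.} From now on $z$ and $\kappa$ are evaluated at $\Theta=\theta\in H$. On $A$ this changes $z$ by $o(1)$. By Lemma~\ref{L:conc} and the monotonicity of $I$, on $A\cap\{\tau\le\theta\}$ and outside an event of negligible probability,
\[
\frac1\sigma\le\theta\sqrt{I_\tau+z_0^{3/2}/\theta_0^2}+z_0^{3/5}\le\sqrt{\theta\tau/2}+Cz^{3/4}.
\]
Also $\sigma^2(1-C\sigma^2)\ge(1+1/\sigma)^{-2}$ for small $\sigma$. Hence $Q\ge q_\theta(\tau)$, where
\[
q_\theta(u)=\frac{\kappa'}{(\sqrt{\theta u}+Cz^{3/4})^2}
\]
and $\kappa'=\kappa-o(z)$ is deterministic.

Multiply \eqref{E:post} by $e^{-\tau/2}$ and integrate over $A$. Then replace $Q$ by $q_\Theta(\tau)$ and $A$ by $\{\Theta\in H\}$. By \eqref{E:crude} the errors are negligible. The resulting inequality holds on average over $H$. So for at least one $\theta\in H$, up to a negligible term,
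\[
\E_\theta\big[e^{-\tau/2}(Y_\tau/V_\theta-1)\big]\le\E_\theta\big[e^{-q_\theta(\tau)}e^{-\tau/2}\chi_\theta(Y_\tau)\big].
\]
Integration by parts with the martingale \eqref{E:mart} shows that the right-hand side equals
\[
\frac12\int_0^\infty e^{-q_\theta(u)}G_\theta(u)\,du
+\int_0^\infty\E_\theta\big[e^{-u/2}\chi_\theta(Y_u);\,\tau>u\big]\,d\big(e^{-q_\theta(u)}\big).
\]
The function $e^{-q_\theta}$ is increasing and bounded by $1$, so the last term is $O(\sqrt z/\theta)$ by \eqref{E:small}. Since $1-\E_\theta[e^{-\tau/2}]=\frac12\int_0^\infty G_\theta$, we obtain
\[
R_\theta(\tau)\ge\frac12\int_0^\theta\big(1-e^{-q_\theta(u)}\big)G_\theta(u)\,du-O(\sqrt z/\theta).
\]
By Lemma~\ref{L:time}, replacing $G_\theta(u)$ by $e^{-\lambda u}$ costs $O(z^3\theta^{-7/6})$. By concavity of $1-e^{-q}$, replacing $q_\theta(u)$ by $\kappa'/(\theta u)$ costs at most
\[
\frac C\theta\int_0^\infty\min\Big(1,\frac{z^2}s\Big)\frac{z^{3/4}}{\sqrt s}\,ds=O(z^{7/4}/\theta).
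\]
Extending the integral to infinity then has a negligible effect. Lemma~\ref{L:int} with $d=0$ and $a=\kappa'/\theta$ gives the required bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop4}]
Put $L=-\ln(1-T)$ and $y=\max(\hat B,Y_L)$. Given the path up to time $L$, the expected gain is $e^{-L/2}\psi_\theta(Y_L)\,y/\psi_\theta(y)$. It is at most $e^{-L/2}V_\theta\,\psi_\theta(Y_L)(1-D_\theta)$, where
\[
D_\theta=\min\big(1,\ \ell_\theta(y)/\psi_\theta(y)\big).
\]
On $\{Y_L>2B_\theta\}$ it is at most $Y_L$, so this event contributes $o(V_\theta/\theta)$. Using \eqref{E:small} on the complement, we get
\[
R_\theta(\tau)\ge\max\big(1-e^{-L/2},\ \E_\theta D_\theta\big)-O(\sqrt z/\theta).
\]

Consider $\theta_0=\alpha_0-1/2$ and $\theta_0(1+\mu)$, where $\mu=\min((\theta_0L)^{-1/2},1/z_0)$. The Kullback--Leibler divergence between the two laws on $[0,L]$ is $\mu^2\theta_0^2\E_{\theta_0}[I_L]/2\le1/4$. Their total variation distance is thus below $1/2$. The two optimal levels differ by a relative amount of at least $\mu/3$. So at one of the two parameters, $|y/B_\theta-1|\ge c\mu$ with probability at least $1/4$. There $\E_\theta D_\theta\ge cz_0\mu^2$ by Lemma~\ref{L:psi}(iv). It remains to note that
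\[
\max\Big\{\min(L,1),\ \min\Big(\frac{z_0}{\theta_0L},\frac1{z_0}\Big)\Big\}\ge\sqrt{\frac{z_0}{\theta_0}}
\]
for all $L\ge0$ when $\theta_0$ is large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop5}]
We return to the original time scale and allow $\alpha=0$, for which $X=W$. On $[0,T]$ with $T<1$, the laws $\PP_\alpha$ are equivalent and depend continuously on $\alpha$ in total variation. Integration by parts in the solution of the stochastic differential equation gives
\begin{equation}\label{E:path}
\Big|X_t-\Big(\frac{1-t}{1-T}\Big)^\alpha X_T\Big|\le2\sup_{T\le s\le1}|W_s-W_T|,\qquad 0\le T\le t<1.
\end{equation}
In particular, $V$ is bounded and $\sup_t|X_t|$ has bounded second moments, uniformly in $\alpha$.

By Lemma~\ref{L:early}, $\PP_\alpha(\hat\tau=0)<1$ for large $\alpha$. Blumenthal's zero--one law and equivalence show that $\hat\tau>0$ almost surely for all $\alpha$. The boundary in \eqref{E:rule} is positive and bounded. Hence $\E_\alpha[X_{\hat\tau};\hat\tau\le1/2]$ is a positive continuous function of $\alpha\ge0$, and it is a lower bound for $\E_\alpha[X_{\hat\tau}]$. Together with Proposition~\ref{prop1}, this proves the first assertion.

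For the second, consider the rule that sells at time $T$ if $X_T>0$ and at time $1$ otherwise. Letting $\alpha\downarrow0$ and then $T\uparrow1$ shows that $\liminf_{\alpha\downarrow0}V(\alpha)\ge\E[W_1^+]$.

Now let $\tau$ be any rule. If $\PP_0(\tau<1)=0$, then by equivalence $\tau=1$ almost surely for all $\alpha$, and $R(\alpha,\tau)=1$. Otherwise, \eqref{E:path} gives $\E_\alpha[X_\tau]\le\E_\alpha[X_{\tau\wedge T}^+]+C\sqrt{1-T}$. Taking the same limits, we find
\[
\limsup_{\alpha\downarrow0}\E_\alpha[X_\tau]\le\E_0[W_\tau^+]<\E[W_1^+].
\]
The last inequality holds because $\E_0[W_1^+\mid\mathcal F_\tau]>W_\tau^+$ on $\{\tau<1\}$.
\end{proof}

\end{document}
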